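\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\abs}[1]{\lvert {#1} \rvert}
\newcommand{\define}{\coloneqq}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\BPP}{\textsf{BPP}}
\newcommand{\BPTIME}{\textsf{BPTIME}}
\newcommand{\DS}{\mathrm{DS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
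\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\bm{B}}
\newcommand{\D}{\bm{D}}
\newcommand{\G}{\bm{G}}
\newcommand{\T}{\bm{T}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bP}{\bm{P}}
\newcommand{\Th}{\bm{\Theta}}

\begin{document}
\title{On the Hardness of Approximate\\ Dictionary Learning in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Dictionary learning asks for $n$ atoms with which $p$ given signals
  in $\R^m$ can be represented using as few nonzero coefficients as
  possible. Tillmann proved that this problem is \NP-hard, and that it
  cannot be approximated within $2^{\log^{1-\varepsilon}m}$ unless \NP\
  has quasi-polynomial-time algorithms. His instances have square
  dictionaries and become easy once $m$ is fixed. We show that the
  problem is hard to approximate within a polynomial factor even then.
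  There is an absolute constant $c>0$ such that, for every sufficiently
  large fixed $m$, no polynomial-time algorithm achieves the factor
  $m^c$ unless \NP\ has randomized quasi-polynomial-time algorithms.
  Under the Small-Set Expansion Hypothesis and randomized reductions,
  the factor rises to $\Omega(\sqrt m)$. Under the same hypothesis, we
  determine the best possible factor up to a constant when
  $n\geq(1-\lambda)p$ and $1/m\leq\lambda\leq 1/\sqrt m$. Along the
  way, we construct a quasi-random proof system of quasi-polynomial
  size from determinants.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} signal models require a dictionary, and it is
common to learn one from examples. Given training signals as the
columns of $\Y\in\Q^{m\times p}$ and a number~$n$ of atoms, the
noiseless \emph{dictionary learning} (DL) problem is
\begin{equation}\label{prob:DL}
  \min_{\D\in\R^{m\times n},\,\X\in\R^{n\times p}} \norm{\X}_0
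  \quad\text{s.t.}\quad \D\X=\Y,
\end{equation}
where $\norm{\X}_0$ is the number of nonzero entries of $\X$. We write
$\opt(\Y,n)$ for its optimal value.

Tillmann~\cite{T15} showed that \eqref{prob:DL} is strongly \NP-hard,
and that a polynomial-time approximation within
$2^{\log^{1-\varepsilon}m}$ would put \NP\ in quasi-polynomial time.
Both proofs take $n=m=\rank(\Y)$, in which case DL is the matrix
sparsification problem \cite{McC83,GN10}. For the least-squares
formulation of DL, \NP-hardness is shown in \cite{RTL15}, and
algorithms that may use extra atoms are given in \cite{BT19}. Very
recently, Hair and Sahai \cite{HS26b} obtained nearly linear hardness
factors for the related task of finding one sparsest vector in a
subspace.

No hardness result for matrix sparsification, however strong, applies
when $m$ is fixed. Indeed, a sparsest basis of the row space of $\Y$
can be selected greedily among its vectors of minimal support,
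cf.~\cite{CP86}. These correspond to hyperplanes spanned by $m-1$
signals, so $p^{O(m)}$ arithmetic operations suffice. Yet short signals
are typical in practice: image patches, for instance, have a fixed size
however large the training set is. One might therefore hope for a good
approximation algorithm whose running time is polynomial for each~$m$.

In this paper, we rule out such algorithms. For every sufficiently
large \emph{constant} $m$, problem~\eqref{prob:DL} is hard to
approximate within a fixed power of $m$. To our knowledge, no
non-approximability result was previously available in fixed dimension.
Section~\ref{sect:DL} states the theorem and reduces a problem about
small dense sets in hypergraphs to DL. Section~\ref{sect:DS} proves
that this hypergraph problem is hard.

\begin{rem}\label{rem:assumptions}
  An algorithm approximates \eqref{prob:DL} within $R$ if it returns a
  number between $\opt(\Y,n)$ and $R\opt(\Y,n)$. Our reduction is
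  randomized, so our main assumption is
  $\NP\not\subseteq\BPTIME(N^{\mathrm{poly}(\log N)})$, the randomized
  form of the one in~\cite{T15}. Our sharper bound assumes
  $\NP\not\subseteq\BPP$ and the unproven \emph{Small-Set Expansion
  Hypothesis} (SSEH) \cite{RS10}. The latter says that for every
  $\varepsilon>0$ there is a $\delta>0$ for which it is \NP-hard to
  tell whether some vertex set of volume $\delta$ in a graph has
  expansion at most $\varepsilon$, or all such sets have expansion at
  least $1-\varepsilon$. It was recently applied to sparse least squares
  in~\cite{LMW26}.
\end{rem}

\section{The Complexity of Dictionary Learning in Fixed Dimension}\label{sect:DL}
We may assume that $\Y$ has no zero column and that
$\rank(\Y)\leq n\leq p$. Then $\opt(\Y,n)\geq p$. The naive algorithm
takes as atoms $n$ of the signals, among them a basis of their span. It
uses at most $n+(p-n)m$ nonzeros. Hence it always approximates within
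$m$, and within $1+\lambda m$ if $n\geq(1-\lambda)p$.

\subsection{Non-Approximability}
\begin{thm}\label{thm:main}
  There are absolute constants $c,c'>0$ and $m_0$ such that the
  following holds for every fixed $m\geq m_0$, even if the entries of
  $\Y$ are positive integers bounded by a polynomial in~$p$.
  \begin{itemize}
  \item[(a)] Problem \eqref{prob:DL} cannot be approximated within
    $m^c$ in polynomial time, or in quasi-polynomial time, unless
    $\NP\subseteq\BPTIME(N^{\mathrm{poly}(\log N)})$.
  \item[(b)] Assume SSEH and $\NP\not\subseteq\BPP$. Then
    \eqref{prob:DL} cannot be approximated within $c'\sqrt m$ in
    polynomial time. More precisely, for
    $1/m\leq\lambda\leq1/\sqrt m$, it cannot be approximated within
    $c'\lambda m$ on instances with $n\geq(1-\lambda)p$.
  \end{itemize}
\end{thm}

In the range of part (b), the naive algorithm is thus optimal up to an
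absolute constant.

The proof uses the following \emph{dense set} problem
$\DS(d,\alpha,\eta,g)$. The input is a finite set $V$, a distribution
$\nu$ on $V$, and a distribution of hyperedges
$(v_1,\dots,v_d)\in V^d$. Both are given as lists of rational
probabilities. For $f\colon V\to[0,1]$, put
\[
  \nu(f)\define\sum_{v}\nu(v)f(v),\qquad
  \omega(f)\define\E\prod_{i=1}^d f(v_i),
\]
and identify sets with their indicator functions. The task is to
distinguish two cases.
\begin{itemize}
\item \emph{Yes:} Some $S\subseteq V$ has $\nu(S)\leq\alpha$ and
  $\omega(S)\geq\eta$.
\item \emph{No:} Every $f$ with $\nu(f)\leq g\alpha$ satisfies
  \begin{equation}\label{eq:no}
    \omega(f)\leq\frac{\eta}{1000\,d}\Big(1+\frac{\nu(f)}{\alpha}\Big).
  \end{equation}
\end{itemize}
The parameters are constants. We always require that $d\geq2$,
$\eta\leq\alpha\leq1/2$, and that $1/\alpha$ and $1/\eta$ are integers.

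\begin{prop}\label{prop:reduction}
  Fix $m$ and parameters with $1\leq g\leq\eta m$. There is a randomized
  polynomial-time map from instances of $\DS(d,\alpha,\eta,g)$ to
  $m\times p$ matrices $\Y$ of polynomially bounded positive integers
  such that, for $n=(1-\eta/12)p$ and with probability at least $0.9$,
  \begin{align*}
    \opt(\Y,n)&\leq 22\,dp &&\text{in the Yes case,}\\
    \opt(\Y,n)&> gp/(816\,d) &&\text{in the No case.}
  \end{align*}
\end{prop}

\begin{prop}\label{prop:DS}
  Let $s$ be a sufficiently large fixed integer, $\alpha=2^{-s}$ and
  $g=2^{s/300}$. For some $\eta\geq2^{-74s}$, there is a deterministic
  quasi-polynomial-time reduction from SAT to $\DS(74,\alpha,\eta,g)$.
\end{prop}

These are proved in Sections~\ref{sect:reduction} and~\ref{sect:DS},
respectively. For part~(b), we view an undirected weighted graph as an
input with $d=2$, where $\nu$ is the distribution of either endpoint of
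a random edge. The next statement is \cite[Theorem~3.5]{RST12} with its
parameter $\varepsilon$ fixed to a small constant, combined with the
hypercontractive bound $\mu^{2/(1+\rho)}$ on the Gaussian noise
stability of sets of measure $\mu$.

\begin{prop}[\cite{RST12}]\label{prop:RST}
  Assume SSEH. There is a $\kappa>0$ such that, for every integer
  $1/\alpha\geq2$ and every $\gamma>0$, it is \NP-hard to distinguish
  graphs with a set $S$ satisfying $\nu(S)=\alpha$ and
  $\omega(S)\geq\alpha/2$ from graphs in which
  $\omega(S)\leq\nu(S)^{1+\kappa}+\gamma$ for all $S$.
\end{prop}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  By Proposition~\ref{prop:reduction}, an approximation within
  $g/(18000\,d^2)$ decides $\DS(d,\alpha,\eta,g)$ with bounded error
  whenever $1\leq g\leq\eta m$.

  For (a), apply Proposition~\ref{prop:DS} with
  $s=\lfloor(\log_2m)/75\rfloor$. Then $\eta m\geq2^s\geq g$ and
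  $g\geq m^{1/22500}/2$, so $c=1/25000$ works for large~$m$.

  For (b), let $t$ be the least even integer with $t\geq1/\lambda$.
  Apply Proposition~\ref{prop:RST} with $\eta=1/t$, $\alpha=2\eta$ and
  $\gamma=\eta/2000$. Graphs of the first kind are Yes instances. In a
  graph of the second kind, let $f\colon V\to[0,1]$, $\tau=1/16000$ and
  $S=\{v:f(v)>\tau\}$. Unless both $u$ and $v$ lie in $S$, we have
  $f(u)f(v)\leq\tau(f(u)+f(v))$. Therefore
  \[
    \omega(f)\leq(\nu(f)/\tau)^{1+\kappa}+\gamma+2\tau\nu(f).
  \]
  This gives \eqref{eq:no} whenever $\nu(f)\leq\beta$, for an absolute
  constant $\beta\in(0,1)$. Put $g=\beta m/(2t)$. Then $g\leq\eta m$,
  and $g\alpha\leq\beta$ because $t^2\geq m$. Also,
  $g\geq\beta\lambda m/6$ and $\eta/12\leq\lambda$. The claim follows
  with $c'=\beta/432000$. (If $g<1$, then $c'\lambda m<1$ and there is
  nothing to prove.)
\end{IEEEproof}

\begin{rem}
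  Repeating every signal $k$ times multiplies $\opt(\Y,n)$ by $k$. The
  factors $m^c$ and $c'\sqrt m$ therefore persist when
  $n\leq p^{\varepsilon}$, for any fixed $\varepsilon>0$. As in
  \cite{T15}, norm bounds on the atoms can be met by rescaling and do
  not affect the results.
\end{rem}

\subsection{Subspaces of Small Local Rank}
We need a lemma on subspaces whose coordinates are the edges of a
graph. Write $\cK|_A$ for the projection of $\cK$ to the coordinates in
$A$, and $E(\gamma)$ for the set of edges at a vertex~$\gamma$. The
rescaling in the proof follows an idea of Forster \cite{F02} and of
Barak et al.\ \cite{BDWY11}.

\begin{lem}\label{lem:local}
  Let $\ell\geq1$, and let $\Gamma$ be a bipartite graph with edge set
  $E$ and girth at least $4\ell+4$. Let $\cK\subseteq\C^E$ be a subspace
  and $r_\gamma\define\dim\cK|_{E(\gamma)}$. Then there is a set
  $Z\subseteq E$ with
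  \[
    \abs{Z}\leq17\sum\nolimits_\gamma r_\gamma
    \quad\text{and}\quad
    \dim\cK|_{E\setminus Z}\leq2^{-\ell}\abs{E}.
  \]
\end{lem}
\begin{IEEEproof}
  Let $r(A)\define\sum_\gamma\dim\cK|_{A\cap E(\gamma)}$. Choose
  $E'\subseteq E$ maximizing $\abs{E'}-17r(E')$, and put
  $Z=E\setminus E'$. Comparison with $E$ gives the bound on $\abs{Z}$.
  Comparison with $E'\setminus A$ gives
  \begin{equation}\label{eq:strength}
    r(E')-r(E'\setminus A)\leq\abs{A}/17
    \quad\text{for all }A\subseteq E'.
  \end{equation}
  From now on, we restrict $\Gamma$ and $\cK$ to $E'$.

  Let the columns of $\B_\gamma$ form a basis of $\cK|_{E(\gamma)}$. For
  $x\in\R_{\geq0}^{E'}$, define
  \[
    \Psi(x)\define\sum_\gamma\log\det\big(\B_\gamma^*
    \diag(\mathrm{e}^{-x_e})\B_\gamma\big)+\frac1{16}\sum_e x_e .
  \]
  By the Cauchy--Binet formula, the term for $\gamma$ is at least a
  constant minus the least $x$-weight of a row basis of $\B_\gamma$. By
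  the greedy algorithm and \eqref{eq:strength}, these least weights add
  up to
  \[
    \int_0^\infty\big(r(E')-r(\{e:x_e\leq\tau\})\big)\,d\tau
    \leq\frac1{17}\sum_e x_e .
  \]
  Thus $\Psi$ tends to infinity with $\sum_e x_e$ and has a minimizer
  $x$. Multiply coordinate $e$ of $\cK$ by $\mathrm{e}^{-x_e/2}$, and let
  $\Pi_\gamma$ be the orthogonal projector onto the rescaled space
  $\cK|_{E(\gamma)}$. For $e=\{\gamma,\gamma'\}$, we have
  \[
    0\leq\partial\Psi/\partial x_e
    =1/16-(\Pi_\gamma)_{ee}-(\Pi_{\gamma'})_{ee}.
  \]
  So all diagonal entries of these projectors are at most $1/16$.

  Let $\Pi$ and $\Pi'$ be the direct sums of the $\Pi_\gamma$ over the
  left and the right vertices, respectively. Both fix $\cK$, whence
  \begin{equation}\label{eq:trace}
    \dim\cK\leq\tr(\Pi\Pi'\Pi)^\ell=\tr(\Pi\Pi')^\ell .
  \end{equation}
  Suppose that $u=\Pi u$ and $v=\Pi'v$ are supported on a common forest.
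  Assign each edge of the forest to one of its endpoints, using no
  vertex twice. If $e$ is assigned to a left vertex $\gamma$, then
  $\abs{u_e}\leq\norm{u|_{E(\gamma)}}_2/4$. The same holds for $v$ at
  right vertices. Applying Cauchy--Schwarz to each kind of edge yields
  \[
    \abs{\langle u,v\rangle}\leq\norm{u}_2\norm{v}_2/2 .
  \]
  Now start with the unit vector of an edge and apply $\Pi'$ and $\Pi$
  alternately, obtaining $u_1,\dots,u_{2\ell}$. Their supports lie in a
  ball of radius $2\ell+1$, which contains no cycle. Since
  $\norm{u_{j+1}}_2^2=\langle u_{j+1},u_j\rangle$, the last inequality
  gives $\norm{u_{j+1}}_2\leq\norm{u_j}_2/2$. Every diagonal entry of
  $(\Pi\Pi')^\ell$ therefore has modulus at most
  $2^{1-2\ell}\leq2^{-\ell}$, and \eqref{eq:trace} finishes the proof.
\end{IEEEproof}

\subsection{The Reduction}\label{sect:reduction}
With fewer atoms than signals, a dictionary has to exploit linear
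dependencies among the signals. We attach many random coefficients to
each signal. A count of parameters, in the spirit of Valiant's argument
for matrix rigidity \cite{V77}, shows that $\X$ must pay for the
coefficients of the signals involved in these dependencies. A sparse
$\X$ thus needs many dependencies among few signals, and these come
from a small dense set. Vandermonde blocks serve to turn density into
linear dependence; see \cite{HS26a} for a related use.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:reduction}]
  Put $t=1/\eta\leq m$ and $b=128/\alpha$, and choose $\ell$ with
  $2^\ell\geq16t$. Fix a $t$-regular bipartite graph $\Gamma_0$ of girth
  at least $4\ell+4$ \cite{ES63}; its size is a constant. Let
  $N\geq\abs{V}/\alpha$ be a sufficiently large multiple of its number
  of edges, with $N=O(\abs{V})$. Set
  \[
    h=1024N,\quad L=th,\quad p=3L,\quad n=p-h/4 .
  \]

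  \emph{Step 1: Sampling a hypergraph.} Replace each $v\in V$ by
  $\lfloor N\nu(v)\rfloor+1$ copies. The set $U$ of all copies has at
  most $2N$ elements. Draw $L$ independent hyperedges, and replace each
  of their entries independently by a uniformly random copy. This gives
  sets $H_1,\dots,H_L\subseteq U$ of size at most $d$. Call
  $F\subseteq[L]\define\{1,\dots,L\}$ \emph{dense} if every element of
  $\bigcup_{e\in F}H_e$ lies in $H_e$ for more than $b$ indices
  $e\in F$. We claim that the following holds with probability
  $1-2^{-\Omega(N)}$.
  \begin{itemize}
  \item[(Y)] In the Yes case, some $U_0\subseteq U$ with
    $b\abs{U_0}\leq h/4$ contains $H_e$ for at least $h/2$ indices $e$.
  \item[(N)] In the No case, every dense $F$ with $\abs{F}\leq gh/(8d)$
    has $\abs{F}<h/16$.
  \end{itemize}
  For (Y), let $U_0$ consist of the copies of the vertices in $S$. Then
  $\abs{U_0}\leq2\alpha N=h/(4b)$. The expected number of $H_e$ inside
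  $U_0$ is at least $h$, and Chernoff's bound applies.

  For (N), let $U'\subseteq U$ with $\abs{U'}\leq g\alpha N$, and let
  $f(v)$ be the fraction of copies of $v$ in $U'$. Then
  $\nu(f)\leq\abs{U'}/N$ and $\Pr[H_e\subseteq U']=\omega(f)$. A binomial
  variable reaches $R$ with probability at most $2^{-R}$ if $R$ is at
  least six times its mean. By \eqref{eq:no} and a union bound, except
  with probability $2^{-N}$, each such $U'$ contains at most
  \[
    6\,(h+8b\abs{U'})/(1000\,d)+3N
  \]
  of the $H_e$. If $F$ is as in (N), then $U'=\bigcup_{e\in F}H_e$
  satisfies $\abs{U'}\leq d\abs{F}/b\leq g\alpha N$. Hence
  $\abs{F}\leq0.006h+0.048\abs{F}$, which proves (N). We now fix a
  hypergraph satisfying the claim.

  \emph{Step 2: The signals.} Let $\Gamma$ be a disjoint union of copies
  of $\Gamma_0$ with edge set $[L]$. Define two matrices with columns
  indexed by $[L]$. The matrix $\W$ has rows $(u,j)$ for $u\in U$ and
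  $0\leq j<b$. Its entry in column $e$ is the integer $e^j$ if
  $u\in H_e$, and zero otherwise. The matrix $\T$ has $t$ rows for each
  vertex $\gamma$ of $\Gamma$, hence $2L$ rows in all. A row belonging
  to $\gamma$ has free entries in the $t$ columns $E(\gamma)$ and zeros
  elsewhere. Put
  \[
    \Th\define\begin{pmatrix}\W&\bm{0}\\ \T&\bm{I}_{2L}\end{pmatrix},
    \qquad \Y\define\G\Th,
  \]
  where $\G$ has $m$ rows and all its entries are free. Let $M$ be the
  total number of free entries. We draw them independently and uniformly
  from $[K]$, where $K=2^{816dm+1}p^2$. The entries of $\Y$ are positive
  and polynomially bounded.

  \emph{Step 3: The Yes case.} Choose a set $E_0$ of $h/2$ indices as in
  (Y). As atoms, take all columns of $\Y$ outside $E_0$, and the columns
  $(u,j)$ of $\G$ with $u\in U_0$. These are at most $n$ vectors, and
  they include the last $2L$ columns of $\G$. So each column in $E_0$ is
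  a combination of at most $db+2t$ atoms. As $hb\leq128L$, we get
  \[
    \opt(\Y,n)\leq3L+\tfrac h2(db+2t)\leq(4+64d)L\leq22\,dp .
  \]

  \emph{Step 4: Counting parameters in the No case.} Put
  $\sigma=gp/(816d)$. Let the free entries be arbitrary \emph{complex}
  numbers, and suppose $\D\X=\G\Th$ for complex matrices with $n$ atoms
  and $\norm{\X}_0\leq\sigma$. We claim that the field $\Q(\G,\T)$ has
  transcendence degree less than $M-\sigma$.

  The space $\ker\X$ has dimension at least $h/4$ and a basis matrix
  $\B$ over $\Q(\X)$. Let $\rho=\rank(\Th\B)$, and let $I$ index $\rho$
  independent rows of $\Th\B$. Then
  \[
    \widetilde\cK\define\ker\X\cap\ker\Th=\ker\X\cap\ker\Th_I
  \]
  has dimension at least $h/4-\rho$ and a basis over $\Q(\X,\Th_I)$. It
  projects injectively to the first $L$ coordinates. Call the image
  $\cK$, so that $\cK\subseteq\ker\W$, and let
  $r_\gamma=\dim\cK|_{E(\gamma)}$.

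  Start with $\Q(\X)$, whose transcendence degree is at most $\sigma$,
  and adjoin the free entries in three rounds. First adjoin those in the
  rows $I$. Next adjoin the other rows of $\T$. Such a row $i$, belonging
  to the vertex $\gamma(i)$, satisfies $\Th_i x=0$ for all
  $x\in\widetilde\cK$. This is a linear system of rank $r_{\gamma(i)}$
  over $\Q(\X,\Th_I)$ in its $t$ free entries, so the row adds at most
  $t-r_{\gamma(i)}$ to the transcendence degree. Finally adjoin $\G$.
  Since $\G\Th\B=\bm{0}$, each of its rows satisfies $\rho$ independent
  linear equations over $\Q(\X,\T)$. The total is at most
  \[
    \sigma+M-\sum\nolimits_{i\notin I}r_{\gamma(i)}-m\rho ,
  \]
  where the sum runs over rows of $\T$.

  Suppose the claim fails. At most $\rho$ rows of $\T$ lie in $I$, and
  each has $r_{\gamma(i)}\leq t\leq m$. It follows that
  \[
    m\rho\leq2\sigma\quad\text{and}\quad
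    t\sum\nolimits_\gamma r_\gamma\leq2\sigma=gL/(136d).
  \]
  The first inequality and $g\leq\eta m$ give $\dim\cK\geq h/8$. By the
  second and Lemma~\ref{lem:local}, there is a set $Z$ with
  $\abs{Z}\leq gh/(8d)$ and $\dim\cK|_{[L]\setminus Z}\leq h/16$. Hence
  the vectors of $\cK$ supported in $Z$ form a space of dimension at
  least $h/16$. Let $F\subseteq Z$ be the union of their supports, so
  $\abs{F}\geq h/16$. If some $u$ belonged to at least one but at most
  $b$ of the $H_e$ with $e\in F$, the Vandermonde rows $(u,j)$ of $\W$
  would force these coordinates to vanish. Thus $F$ is dense,
  contradicting (N). This proves the claim.

  \emph{Step 5: Random integers suffice.} Fix a set of at most $\sigma$
  positions allowed to be nonzero in $\X$. It suffices to consider
  $p^{2\sigma}$ such sets. The $mp$ quadratic equations $\D\X=\G\Th$
  define a complex variety in the unknowns $(\D,\X,\G,\T)$. Let
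  $\mathcal{Z}\subseteq\C^M$ be the Zariski closure of its projection to
  $(\G,\T)$. Applying Step~4 to a generic point of each component shows
  $\dim\mathcal{Z}\leq M-\sigma$. By B\'ezout's inequality, and because
  linear projections do not increase degree, the degrees of the
  components of $\mathcal{Z}$ sum to at most $2^{mp}$ \cite{H83}. An
  irreducible variety of degree $\delta$ and dimension $r$ contains at
  most $\delta K^r$ points of $[K]^M$ \cite{HS80}. Consequently,
  \[
    \Pr[\opt(\Y,n)\leq\sigma]\leq p^{2\sigma}2^{mp}K^{-\sigma}
    \leq2^{-\sigma},
  \]
  where we used $mp\leq816\,dm\sigma$.
\end{IEEEproof}

\section{Hardness of Finding Small Dense Sets}\label{sect:DS}
It remains to prove Proposition~\ref{prop:DS}. We follow the plan of
Khot's quasi-random PCP \cite{K06}: one linearity test is spread over
many Hadamard tables whose locations are nearly independent. Khot's
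construction has subexponential size. We reach quasi-polynomial size by
encoding assignments with determinants, as in the affine Grassmann
codes of \cite{BGH10}. A determinant is affine along every line of
rank-one direction, while a random line of this kind samples the space
of matrices well. (See \cite{G23} for a related use of low-rank
matrices to build expanders.) Apart from the parameters of $\DS$,
notation in this section is independent of Section~\ref{sect:DL}.

\subsection{A Game with Answers of Low Degree}
We use two-prover games of the following form, over a field $\F$ of
characteristic two and order $q$. The first prover receives a uniformly
random matrix $w\in\cW=\F^{J\times k}$. It must answer with an element
$\xi$ of a set $\cA_w\subseteq\F^Q$ defined by equations of degree at
most two. The referee draws an independent random string $\iota$ and
sends a question $z=z(w,\iota)$ to the second prover. They win if the
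second answer equals $\pi_\iota(\xi)$, a list of $Q'$ coordinates of
$\xi$ selected by $\iota$. The first coordinate of every $\xi\in\cA_w$
equals $1$, and every list includes it.

\begin{lem}\label{lem:game}
  From a formula of size $N$, one can construct such a game in
  quasi-polynomial time, with $q\geq\log N$, and with $q$, $J$, $k$, $Q$
  and the length of $\iota$ polylogarithmic in $N$, so that the following
  holds.
  \begin{itemize}
  \item[(i)] If the formula is satisfiable, there are answers $\xi_w$
    and $\zeta_z$ that always win. Moreover, for all $w\in\cW$,
    $u\in\F^J$ and $v\in\F^k$, the map $t\mapsto\xi_{w+tuv^\top}$ is a
    polynomial of degree at most five.
  \item[(ii)] Otherwise, all strategies win with probability at most
    $1/N$.
  \end{itemize}
\end{lem}
\begin{IEEEproof}
  We adapt the sum-check verifier of \cite{LFKN92,BFL91}. Express the
  formula as quadratic equations over $\F_2$. Homogenize them with a
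  variable $x_0$, and add the equations $x_0^2=1$ and $x_a^2=x_ax_0$.
  After padding, we have a system
  \begin{equation}\label{eq:quad}
    \sum\nolimits_{a,b}c_{jab}\,x_ax_b=c_j ,
  \end{equation}
  with $j,a,b\in\{0,1\}^k$ and $\log N\leq k=O(\log N)$. Over any field
  of characteristic two, it is solvable if and only if the formula is
  satisfiable. Let $q=\Theta(k^3)$ be a power of two, with a sufficiently
  large implied constant.

  For $R\in\F^{k\times k}$, let $\Delta_a(R)\define\det(R+I+\diag a)$.
  Then $\Delta_a(\diag b)$ equals $1$ if $a=b$ and $0$ otherwise. Write
  $y\in\F^{3k\times k}$ as a stack $(y^0;y^1;y^2)$ of square matrices,
  and put
  \[
    C(y)\define\sum\nolimits_{j,a,b}c_{jab}\,
    \Delta_j(y^0)\Delta_a(y^1)\Delta_b(y^2).
  \]
  For $1\leq i\leq2k$ and $\beta\in\{0,1\}$, obtain $y[i,\beta]$ from $y$
  by replacing row $i$ of $(y^1;y^2)$ with row $i$ of
  $(\beta I;\beta I)$. Consider the following identities in polynomials
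  $F,S_0,\dots,S_{2k}$:
  \begin{equation}\label{eq:sumcheck}
    \begin{aligned}
      S_{2k}(y)&=C(y)\,F(0;y^1;0)\,F(0;y^2;0),\\
      S_{i-1}(y)&=S_i(y[i,0])+S_i(y[i,1]),\quad 1\leq i\leq2k,\\
      S_0(y)&=\textstyle\sum_jc_j\Delta_j(y^0).
    \end{aligned}
  \end{equation}
  With $x_a\define F(0;\diag a;0)$, the first two lines imply
  $S_0(y)=\sum_j\Delta_j(y^0)\sum_{a,b}c_{jab}x_ax_b$. Given these lines,
  the third is equivalent to \eqref{eq:quad}, as one sees by setting
  $y^0=\diag j$. So a solution of \eqref{eq:sumcheck} gives one of
  \eqref{eq:quad}. Conversely, given a solution of \eqref{eq:quad}, take
  $F(y)=\sum_ax_a\Delta_a(y^1)$ and define the $S_i$ by the first two
  lines. These \emph{honest} polynomials have degree at most $5k$.

  A proof consists of $2k+2$ tables on $\F^{3k\times k}$, one for each
  polynomial. The verifier draws $w=(y;y')\in\F^{6k\times k}$ uniformly.
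  For each of the $4k+3$ arguments $\tilde y$ appearing in
  \eqref{eq:sumcheck}, it reads all tables on the line
  $\{\tilde y+\lambda y':\lambda\in\F\}$. It checks that each restriction
  has degree at most $5k$, and that the values at $\lambda=0$ satisfy
  \eqref{eq:sumcheck}. These checks have degree at most two in the values
  read.

  The honest proof always passes. Each value read from it is a linear
  combination of products of at most five determinants
  $\det(\Lambda w+\Lambda')$, with matrices $\Lambda,\Lambda'$ independent
  of $w$. Replacing $w$ by $w+tuv^\top$ adds $t(\Lambda u)v^\top$ inside
  each determinant, so each is affine in $t$. This gives the degree bound
  in~(i).

  Suppose now that some proof is rejected with probability $\delta$. We
  use the low-degree test of \cite{ALMSS98}. For $\delta$ below an
  absolute constant and $q$ at least a large constant times $D^3$, a
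  function that has degree at most $D$ on a $1-\delta$ fraction of all
  lines agrees with a polynomial of degree at most $D$ on a $1-2\delta$
  fraction of all points. The line through $y$ is uniformly random, so
  for small $\delta$ this applies to every table with $D=5k$.

  On every line read, each point with $\lambda\neq0$ is uniform. By
  Markov's inequality, a table differs from its polynomial at more than
  half of these points with probability at most $4\delta$. Otherwise, if
  the verifier accepts, the two agree on the entire line. So the
  polynomials satisfy \eqref{eq:sumcheck} at a random $y$ with
  probability $1-O(k^2\delta)$. The identities have degree at most
  $13k<q/2$, so by the Schwartz--Zippel lemma they hold identically if
  this probability exceeds $1/2$. For an unsatisfiable formula, we
  conclude that $\delta=\Omega(k^{-2})$.

  In the game, the first prover receives $w$ and supplies an accepted
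  list of values. The second is asked for the proof symbol at a random
  one of the positions read. The second prover's strategy is a proof, so
  an unsatisfiable formula gives value at most $1-\varepsilon$, with
  $1/\varepsilon$ polylogarithmic. The $r$-fold parallel repetition of a
  projection game of value $1-\varepsilon$ has value at most
  $(1-\varepsilon^2/16)^r$ \cite{DS14}. Hence a polylogarithmic $r$
  gives~(ii). Stacking the $r$ questions into one matrix with $k$ columns
  preserves (i). Finally, prepend a coordinate $1$ to both answers.
\end{IEEEproof}

\subsection{From the Game to a Hypergraph}
Fix an $\F_2$-basis of $\F$ starting with $1$, and regard answers as bit
vectors. The first bit of an answer in $\cA_w$ is then $1$. Identify
$\cM\define\F^Q\otimes_{\F_2}\F^Q$ with the square binary matrices of
order $Q\log_2q$, and let $\cM_w\subseteq\cM$ be the $\F_2$-span of
$\{\xi\xi^\top:\xi\in\cA_w\}$.

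\emph{Every rank-one matrix $M\in\cM_w$ equals $\xi\xi^\top$ for some
$\xi\in\cA_w$.} Indeed, $M$ is symmetric, so $M=\xi\xi^\top$ with
$\xi\neq0$. The relations $M_{ii}=M_{1i}$ hold on $\cM_w$ and force
$\xi_1=1$. The equations defining $\cA_w$ are quadratic in the bits.
They can therefore be written as linear equations that hold on $\cM_w$,
with $M_{11}$ in place of the constant $1$. Hence $\xi$ satisfies them.

Let $\cP$ be the $\F_2$-span of the functions $\F\to\cM$ of the form
$t\mapsto\xi(t)\otimes\xi(t)$, where $\xi\colon\F\to\F^Q$ is a
polynomial of degree at most five. Call a tuple of points of $\F$
\emph{determining} if only the zero element of $\cP$ vanishes at all of
them.

\begin{lem}\label{lem:interp}
  A nonzero element of $\cP$ vanishes at a uniformly random point with
  probability at most $10/\sqrt q$. A uniformly random $36$-tuple is
  determining with probability at least $1-360(\log_2q)/\sqrt q$.
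\end{lem}
\begin{IEEEproof}
  By Galois theory, $x\otimes y\mapsto(xy^{2^j})_{0\leq j<\log_2q}$
  defines an isomorphism from $\F\otimes_{\F_2}\F$ to $\F^{\log_2q}$.
  Under it, each coordinate of an element of $\cP$ lies in one of the
  function spaces
  \[
    \mathcal{F}_j\define\operatorname{span}_\F
    \{t^{a+2^jb}:0\leq a,b\leq5\}.
  \]
  A nonzero function in $\mathcal{F}_j$ has at most $10\sqrt q$ zeros. If
  $2^j\leq\sqrt q$, this follows from its degree. Otherwise, first raise
  it to the power $q/2^j$ and use $t^q=t$. This proves the first claim.

  For the second, reveal the points one at a time. As long as the
  subspace of $\mathcal{F}_j$ vanishing at the previous points is
  nonzero, the next point lowers its dimension, except with probability
  $10/\sqrt q$. Since $\dim\mathcal{F}_j\leq36$, a union bound over the
  points and over $j$ finishes the proof.
\end{IEEEproof}

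\begin{IEEEproof}[Proof of Proposition~\ref{prop:DS}]
  Set $1/\eta\define\lceil2\alpha^{-73}(4/3)^s\rceil$, which is at most
  $2^{74s}$. Take the game of Lemma~\ref{lem:game}. Below, $o(1)$ refers
  to $N\to\infty$ with all constants fixed; formulas of bounded size can
  be solved directly.

  \emph{Step 1: The construction.} The vertices are the pairs $(w,A)$ and
  $(z,B)$, where $w$ and $z$ are questions and $A\colon\cM\to\F_2^s$ and
  $B\colon\F^{Q'}\to\F_2^s$ are $\F_2$-linear. To sample from $\nu$, pick
  one of the two kinds with probability $1/2$, a question as in the game,
  and a uniformly random map.

  To sample a hyperedge, draw $\bar w\in\cW$, $u\in\F^J$, $v\in\F^k$,
  $t_0,\dots,t_{73}\in\F$ and $\iota$ independently and uniformly. We
  call these choices the \emph{frame}. Put
  \[
    w_i\define\bar w+t_iuv^\top,\qquad z\define z(w_0,\iota),
  \]
  and $\cP_0\define\{P\in\cP:P(t_0)\in\cM_{w_0}\}$. For $M\in\cM$, let
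  $\pi(M)$ be the result of applying $\pi_\iota$ to the diagonal of $M$.
  The hyperedge is
  \[
    \big((w_1,A_1),\dots,(w_{73},A_{73}),(z,B)\big),
  \]
  with maps chosen as follows. Call the frame \emph{good} if every $36$
  of the points $t_1,\dots,t_{73}$ are determining. By
  Lemma~\ref{lem:interp}, this has probability $1-o(1)$. If the frame is
  not good, take all maps to be zero. Otherwise, draw uniform bit vectors
  $x_l,y_l$ of length $Q\log_2q$ and uniform $c_l\in\F_2^s$ for
  $1\leq l\leq s$. Then choose the maps uniformly subject to
  \begin{multline}\label{eq:test}
    \sum_{i=1}^{73}A_i(P(t_i))+B(\pi(P(t_0)))\\
    =\sum_{l=1}^s\big(x_l^\top P(t_0)y_l\big)c_l
    \quad\text{for all }P\in\cP_0 .
  \end{multline}
  Solutions exist because $P\mapsto(P(t_1),\dots,P(t_{73}))$ is
  injective. The procedure uses polylogarithmically many random bits, so
  both distributions can be listed in quasi-polynomial time.

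  \emph{Step 2: Fourier expansion.} Let $f\colon V\to[0,1]$. Expand
  $f(w,\cdot)$ in the characters $A\mapsto(-1)^{\sum_rA(M_r)_r}$, indexed
  by $\bm{M}=(M_1,\dots,M_s)\in\cM^s$. Denote the coefficients by
  $\hat f_w(\bm{M})$ and the mean by $\mu_w=\hat f_w(\bm{0})$. Define
  $\hat f_z$ and $\mu_z$ likewise. Each coefficient of a table is at most
  its mean in modulus, and their squares sum to at most this mean.

  Fix a good frame. A product of characters of the $74$ maps averages to
  zero over the solutions of \eqref{eq:test}, unless it is indexed by
  $\bP(t_1),\dots,\bP(t_{73}),\pi(\bP(t_0))$ for some $\bP\in\cP_0^s$.
  Such a $\bP$ is unique, and the value of the product is then given by
  the right side of \eqref{eq:test}. Averaging over $x_l,y_l,c_l$, we
  find that $\omega(f)$, conditioned on the frame, equals
  \begin{equation}\label{eq:fourier}
    \sum_{\bP\in\cP_0^s}\phi(\bP(t_0))^s\,\hat f_z(\pi(\bP(t_0)))
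    \prod_{i=1}^{73}\hat f_{w_i}(\bP(t_i)),
  \end{equation}
  where $\phi(\bm{M})\define\Pr_{x,y}[x^\top M_ry=0\text{ for all }r]$.
  For a single matrix $M$, the probability that $x^\top My=0$ is
  $\frac12+2^{-1-\rank(M)}$. This is $3/4$ for rank one, and at most
  $5/8$ for higher rank.

  \emph{Step 3: Satisfiable formulas.} Let $S$ consist of all $(w,A)$ with
  $A(\xi_w\xi_w^\top)=0$ and all $(z,B)$ with $B(\zeta_z)=0$. The answers
  are nonzero, so $\nu(S)=\alpha$. For $f=S$, the coefficients at
  $(\beta_r\xi_w\xi_w^\top)_r$ and at $(\beta_r\zeta_z)_r$ equal $\alpha$
  for each $\beta\in\F_2^s$, and all others vanish. In particular, no
  term of \eqref{eq:fourier} is negative. By Lemma~\ref{lem:game}(i), the
  function $P$ sending $t$ to $\xi_w\xi_w^\top$ at $w=\bar w+tuv^\top$
  lies in $\cP_0$. Each of the $2^s$ tuples $(\beta_rP)_r$ contributes at
  least $(3/4)^s\alpha^{74}$. Hence
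  \[
    \omega(S)\geq(1-o(1))(3/4)^s\alpha^{73}\geq\eta .
  \]

  \emph{Step 4: Unsatisfiable formulas.} Fix any $f$ and a constant
  $\tau>0$. Call a coefficient \emph{heavy} if its modulus is at least
  $\tau$. Each table has at most $\tau^{-2}$ heavy coefficients.

  Consider first the terms of \eqref{eq:fourier} in which a specified one
  of the $74$ coefficients is not heavy. Among the other indices
  $i\in\{1,\dots,73\}$, choose two disjoint groups of $36$. The values of
  $\bP$ on either group determine $\bP$. By Cauchy--Schwarz and Parseval,
  the moduli of these terms sum to at most $\tau$. Up to an error of
  $74\tau$, we may thus keep only $\bP=\bm{0}$ and the \emph{heavy terms},
  in which $\bP\neq\bm{0}$ and all coefficients are heavy.

  Let $\cL$ be the set of $\bP\in\cP^s$ for which
  $\hat f_{w_i}(\bP(t_i))$ is heavy for $3\leq i\leq38$. If
  $(t_3,\dots,t_{38})$ is not determining, put $\cL=\emptyset$ instead.
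  Then $\abs{\cL}\leq\tau^{-72}$, and $\cL$ is independent of
  $(t_0,t_1,t_2,\iota)$. By Lemma~\ref{lem:interp}, with probability
  $1-o(1)$, evaluation at each of $t_0$, $t_1$ and $t_2$ is injective on
  $\cL\cup\{\bm{0}\}$.

  Let $\theta$ be the probability that the frame is good and that, for
  some heavy term, a component of $\bP(t_0)$ has rank one. We derive
  strategies for the game. Given $w_0$, the first prover samples the rest
  of the frame, apart from $\iota$, from its conditional distribution. It
  picks a random $\bP\in\cL$ and a random component of $\bP(t_0)$. If this
  is a rank-one matrix $\xi\xi^\top\in\cM_{w_0}$, it answers $\xi$, which
  lies in $\cA_{w_0}$. The second prover picks a random heavy coefficient
  of $f(z,\cdot)$ and answers with a random component of its index. They
  win with probability at least $\theta\tau^{74}/s^2$. By
  Lemma~\ref{lem:game}(ii), $\theta=o(1)$.

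  Outside an event of probability $o(1)$, every heavy term therefore has
  $\bP(t_0)\neq\bm{0}$ and no component of rank one, so that
  $\phi(\bP(t_0))\leq5/8$. Apply Cauchy--Schwarz to the coefficients at
  $w_1$ and $w_2$, using injectivity at $t_1$ and $t_2$. Bound all other
  coefficients by the means. Then \eqref{eq:fourier} is at most
  \begin{equation}\label{eq:means}
    74\tau+\mu_z\prod_{i=1}^{73}\mu_{w_i}
    +\Big(\frac58\Big)^{s}\sqrt{\mu_{w_1}\mu_{w_2}}\;\mu_z
    \prod_{i=3}^{73}\mu_{w_i}.
  \end{equation}

  \emph{Step 5: Mixing.} The character of $\cW$ indexed by a matrix
  $R\neq0$ has mean $\Pr[(t_1-t_2)Rv=0]\leq2/q$ at $(t_1-t_2)uv^\top$. By
  Parseval, the average of any function $\psi\colon\cW\to[0,1]$ over the
  line $\{\bar w+tuv^\top\}$ thus has variance at most $2/q$. Given
  $(\bar w,u,v)$, the points $w_i$ are independent and uniform on this
  line. So, for any such functions $\psi_i$,
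  \[
    \E\prod_{i=0}^{73}\psi_i(w_i)\leq\prod_{i=0}^{73}\E\psi_i
    +74\sqrt{2/q}.
  \]
  Apply this to both products in \eqref{eq:means}, with
  $\psi_0(w)=\E_\iota\,\mu_{z(w,\iota)}$. The averages of $\mu_w$ and
  $\mu_z$ are at most $2\nu(f)$, and that of $\sqrt{\mu_w}$ is at most
  $\sqrt{2\nu(f)}$. The exceptional frames contribute $o(1)$ because
  $f\leq1$. Uniformly in $f$, we obtain
  \[
    \omega(f)\leq(2\nu(f))^{74}+(5/8)^s(2\nu(f))^{73}+74\tau+o(1).
  \]
  If $\nu(f)\leq g\alpha$, the first two terms total at most
  \[
    2(2g)^{74}(5/8)^s\alpha^{73}
    \leq6\cdot2^{74}\big(2^{74/300}\cdot5/6\big)^s\eta .
  \]
  Since $2^{74/300}\cdot5/6<0.99$, we get $\omega(f)\leq\eta/74000$ by
  taking first $s$ large, then $\tau$ small, and then $N$ large. This
  proves \eqref{eq:no}.
\end{IEEEproof}

\section{Concluding Remarks}
We have shown that the intractability of dictionary learning does not
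depend on the signals being long. The factor
$2^{\log^{1-\varepsilon}m}$ of \cite{T15} can be replaced by a power of
$m$ even when $m$ is a constant, so that algorithms may spend time
$p^{f(m)}$ for an arbitrary function $f$. Overcompleteness is essential
for this, since the case $n=m=\rank(\Y)$ is then solvable in polynomial
time.

Several questions remain open. Our reduction to DL is randomized, and
Theorem~\ref{thm:main}(a) rests on a quasi-polynomial construction, so we
do not obtain hardness under $\textsf{P}\neq\NP$ alone. The exponent $c$
is small, and we have not tried to optimize it. Even under SSEH, the
best factor for unrestricted $n$ is only located between
$\Omega(\sqrt m)$ and $m$. Finally, our argument uses exact
representations. It does not address constraints of the form
$\norm{\D\X-\Y}_{\mathrm F}\leq\delta$ or the $\ell_1$-objective.

\begin{thebibliography}{22}

\bibitem{T15}
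A.~M. Tillmann, ``On the Computational Intractability of Exact and
Approximate Dictionary Learning,'' \emph{IEEE Signal Process. Lett.},
vol.~22, no.~1, pp. 45--49, 2015, arXiv:1405.6664.

\bibitem{McC83}
S.~T. McCormick, ``A Combinatorial Approach to some Sparse Matrix
Problems,'' Ph.D. dissertation, Stanford University, 1983.

\bibitem{GN10}
L.-A. Gottlieb and T.~Neylon, ``Matrix Sparsification and the Sparse
Null Space Problem,'' in \emph{Proc. APPROX/RANDOM}, 2010, pp. 205--218.

\bibitem{RTL15}
M.~Razaviyayn, H.-W. Tseng, and Z.-Q. Luo, ``Computational
Intractability of Dictionary Learning for Sparse Representation,''
arXiv:1511.01776, 2015.

\bibitem{BT19}
A.~Bhaskara and W.~M. Tai, ``Approximate Guarantees for Dictionary
Learning,'' arXiv:1905.12091, 2019.

\bibitem{HS26b}
I.~M. Hair and A.~Sahai, ``Resolving the Hardness of Approximation
Factor for the Euclidean Shortest Vector Problem and More,''
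arXiv:2612.12869, 2026.

\bibitem{CP86}
T.~F. Coleman and A.~Pothen, ``The Null Space Problem I. Complexity,''
\emph{SIAM J. Algebraic Discrete Methods}, vol.~7, no.~4, pp. 527--537,
1986.

\bibitem{RS10}
P.~Raghavendra and D.~Steurer, ``Graph Expansion and the Unique Games
Conjecture,'' in \emph{Proc. STOC}, 2010, pp. 755--764.

\bibitem{LMW26}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The Condition-Number Barrier
in Sparse Least Squares,'' arXiv:2608.02588, 2026.

\bibitem{RST12}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani, ``Reductions Between
Expansion Problems,'' in \emph{Proc. CCC}, 2012; theorem numbering as in
arXiv:1011.2586.

\bibitem{F02}
J.~Forster, ``A Linear Lower Bound on the Unbounded Error Probabilistic
Communication Complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4,
pp. 612--625, 2002.

\bibitem{BDWY11}
B.~Barak, Z.~Dvir, A.~Wigderson, and A.~Yehudayoff, ``Rank Bounds for
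Design Matrices with Applications to Combinatorial Geometry and Locally
Correctable Codes,'' in \emph{Proc. STOC}, 2011, pp. 519--528.

\bibitem{V77}
L.~G. Valiant, ``Graph-Theoretic Arguments in Low-Level Complexity,'' in
\emph{Proc. MFCS}, 1977, pp. 162--176.

\bibitem{HS26a}
I.~M. Hair and A.~Sahai, ``Deterministic Hardness of Approximation for
SVP in all Finite $\ell_p$ Norms,'' arXiv:2604.01451, 2026.

\bibitem{ES63}
P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite
mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ.
Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, pp. 251--257, 1963.

\bibitem{H83}
J.~Heintz, ``Definability and Fast Quantifier Elimination in
Algebraically Closed Fields,'' \emph{Theor. Comput. Sci.}, vol.~24,
no.~3, pp. 239--277, 1983.

\bibitem{HS80}
J.~Heintz and C.-P. Schnorr, ``Testing Polynomials which are Easy to
Compute,'' in \emph{Proc. STOC}, 1980, pp. 262--272.

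\bibitem{K06}
S.~Khot, ``Ruling Out PTAS for Graph Min-Bisection, Dense $k$-Subgraph,
and Bipartite Clique,'' \emph{SIAM J. Comput.}, vol.~36, no.~4, pp.
1025--1071, 2006.

\bibitem{BGH10}
P.~Beelen, S.~R. Ghorpade, and T.~H{\o}holdt, ``Affine Grassmann
Codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~7, pp.
3166--3176, 2010.

\bibitem{G23}
L.~Golowich, ``From Grassmannian to Simplicial High-Dimensional
Expanders,'' in \emph{Proc. FOCS}, 2023.

\bibitem{LFKN92}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan, ``Algebraic Methods for
Interactive Proof Systems,'' \emph{J. ACM}, vol.~39, no.~4, pp.
859--868, 1992.

\bibitem{BFL91}
L.~Babai, L.~Fortnow, and C.~Lund, ``Non-Deterministic Exponential Time
has Two-Prover Interactive Protocols,'' \emph{Comput. Complexity},
vol.~1, pp. 3--40, 1991.

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof
Verification and the Hardness of Approximation Problems,'' \emph{J.
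ACM}, vol.~45, no.~3, pp. 501--555, 1998.

\bibitem{DS14}
I.~Dinur and D.~Steurer, ``Analytical Approach to Parallel
Repetition,'' in \emph{Proc. STOC}, 2014, pp. 624--633.

\end{thebibliography}

\end{document}
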